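\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\rea{\mathbb{R}}
\def\calp{\mathcal{P}}
\def\calt{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Distributed Observers with Finite Convergence Time and Locally Known Sensors: The Noise Gain on Hamiltonian Walks and on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortega, Nu\~no and Bobtsov proposed to reconstruct the state of a linear system in finite time, without high gain, by passing estimates along a Hamiltonian walk of a sensor network. We determine what such a walk is good for when the measurement noise is bounded in amplitude, agents do not know the sensors of other branches, and each link carries $M$ numbers. On a walk, for time-varying systems of order $n$, $M=O(n^2)$ gives finite-time convergence and a noise gain within $\sqrt{8n\ln 2\kappa}$ of the centralized one, where $\kappa$ bounds the conditioning of the sensors. Our main result is that no comparable guarantee exists on directed trees. For all deterministic observers with digital, continuous or linear packets, and for $n$ and $\kappa$ large enough, the worst-case gain is exponential in a branching rank of the tree. We give an observer that nearly attains this bound. On the binary tree of depth $n$, with $\ln\kappa$ polynomial in $n$, the relative gain $\gamma$ satisfies $\log_2(8\gamma)\log_2(16n^2M)\ge n/46$. Packets of polynomial size thus force a gain $2^{\Omega(n/\log n)}$, whereas the same sensors placed on a walk admit a polynomial gain.
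\end{abstract}

\section{Introduction}
\label{sec1}

In distributed state estimation (DSE) several agents measure parts of the state of a plant and communicate over a directed graph, so that a given agent, or every agent, recovers the whole state. Ortega, Nu\~no and Bobtsov \cite{ONB} addressed this problem for linear time-invariant plants with a generalized parameter estimation-based observer (GPEBO) \cite{GPEBO}. The initial state is regarded as a constant parameter and is split into blocks by the multisensor canonical form of \cite{MS}. The blocks are then estimated one after another along a Hamiltonian walk, that is, a walk that visits every agent. The aim is finite convergence time (FCT) without the high gain that makes other FCT designs sensitive to noise.

That work does not quantify the resulting sensitivity. Its authors note that performance depends on the topology and on the order of the sensors, and they leave the time-varying case open. It is also unclear why a walk should be required, since noise-free data can be collected along any tree. We therefore ask the following question. {\em On which networks can an FCT observer with short messages avoid amplifying bounded noise far more than a centralized estimator does?}

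We study this question when an agent knows at most the sensors upstream of it. This is the information structure of the canonical form, whose first $i$ blocks are determined by the first $i$ sensors. Let $n$ be the order of the plant, $\kappa$ a bound on the conditioning of the sensors, and $\gamma$ the worst-case noise gain relative to the centralized one. We obtain three results.
\begin{enumerate}[{\bf R1.}]
\item On a Hamiltonian walk, packets of $n(n+3)/2$ numbers give FCT and $\gamma\le\sqrt{8n\ln2\kappa}$. This holds for time-varying systems and for any number and ordering of the agents. No canonical form is used.
\item On a directed tree the gain is governed by the number $r$ of nested $b$-fold branchings. Suppose that $r$, $\ln b$ and $\ln\kappa$ are $n^{o(1)}$, with $r\ge2$ and $\kappa\ge(4n^4)^{4r^2}$. Then packets of size $bn^2$ give FCT and $\gamma\le n^{(1+o(1))(r+2)/2}$. With packets of size at most $b/(8nr)$, {\em every} deterministic observer with digital, continuous or linear packets has $\gamma\ge n^{(1-o(1))(r-1)/2}$.
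\item On the binary tree of depth $n$, with $\ln\kappa$ polynomial in $n$, either the gain or the packet size of such an observer is $2^{\Omega(n/\log n)}$.
\end{enumerate}
The lower bound behind {\bf R2} and {\bf R3} is the main contribution. It shows that high gain can be forced by the shape of the network, however the observer is designed.

These results relate to earlier work as follows.
\begin{enumerate}[{\bf C1.}]
\item Distributed FCT observers have been built from freshness indices \cite{MRBS}, Volterra kernels \cite{GE} and homogeneous corrections \cite{LPWZ}. Gramian-based observers for time-varying systems appear in \cite{REGO}, and fusion with messages of reduced dimension in \cite{FOR}. These works analyze particular designs and do not bound the gain of all observers.
\item The ingredients of our upper bounds are known. Selective updating under bounded noise goes back to Fogel and Huang \cite{FH}. The test and the determinant count of Lemma \ref{lem1} are a continuous, matrix-valued version of the streaming algorithm of Woodruff and Yasuda \cite{WY}; see also \cite{MMO}. Merging by levels follows Bentley and Saxe \cite{BS}.
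\item Nearly orthogonal vectors are a standard way to show that {\em one} compression of a point set loses a power of $n$ \cite{AS}. Such a bound cannot exceed the factor $\sqrt n$ of John's ellipsoid. Our new step is a random shear that makes the losses of successive compressions multiply while the dimensions only add. The use of the Borsuk--Ulam theorem against continuous encoders is taken from \cite{DHM}.
\item Many streaming summaries can be merged along trees at little or no cost \cite{MERGE}. This includes summaries for $\ell_p$ regression with fixed finite $p$ \cite{EKMWZ}. Separations between streams and trees are known for certain specially constructed problems \cite{FMSSS}. We know of no earlier separation for estimation under bounded noise.
\end{enumerate}

Section \ref{sec2} states the problem and Section \ref{sec3} defines the rank of a tree. The observers are designed in Section \ref{sec4} and the lower bound is proved in Section \ref{sec5}. Section \ref{sec6} discusses the assumptions and Section \ref{sec7} gives two examples. The lower bound for linear packets is completed in the Appendix.

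\section{Problem Formulation}
\label{sec2}

\subsection{The regression and its noise gain}

Consider the system
\begin{equation}
\dot x=A(t)x,\qquad y^{(i)}=C_i(t)x+v^{(i)},\quad i=1,\dots,N,
\end{equation}
with $x\in\rea^n$, $n\ge3$, and $A$ continuous and known to all agents. The matrices $C_i(t)$ have a common number $m\ge n$ of rows, any of which may be zero. The outputs are sampled at finitely many given instants. None of our bounds depends on the number of samples.

As in GPEBO, write $x(t)=\Phi(t)\theta$, where $\dot\Phi=A\Phi$, $\Phi(0)=I$ and $\theta=x(0)$. Every scalar sample is then a linear regression equation
\begin{equation}
\label{lre}
y_\psi=\psi^\top\theta+v_\psi,\qquad |v_\psi|\le\delta,
\end{equation}
where $\psi^\top$ is a row of some $C_i(t)\Phi(t)$. Let $\calp$ be the list of all these regressors. With $|\cdot|$ the Euclidean norm, define
$$
\|e\|_\calp:=\max_{\psi\in\calp}|\psi^\top e|,\qquad \sigma:=\min_{|e|=1}\|e\|_\calp .
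$$
Joint observability means that $\sigma>0$.

\begin{assumption}\em
\label{ass1}
For known constants $\kappa\ge1$ and $\delta>0$ we have $\sigma\ge1$, $|\psi|\le\kappa$ for all $\psi\in\calp$, and $|\theta|\le\kappa\delta$.
\end{assumption}

The observers of Section \ref{sec4} use neither $\delta$ nor the bound on $\theta$. Granting this information only strengthens the lower bound.

An estimate $\hat\theta$ defines the state estimate $\hat x(t)=\Phi(t)\hat\theta$. The {\em gain} of an observer is
$$
\gamma:=\sup\frac{\sigma\,|\hat\theta-\theta|}{\delta},
$$
where the supremum is over all sensors, states and noises that satisfy \eqref{lre} and Assumption \ref{ass1}.

Every estimator has $\gamma\ge1$. Indeed, if $e$ attains the minimum that defines $\sigma$, both states $\pm\delta e/\sigma$ can produce zero outputs. A center holding all the data achieves $\gamma\le2$, by choosing any $\hat\theta$ that fits every sample within $\delta$. Up to a factor of two, $\gamma$ is therefore the loss with respect to centralized estimation.

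\subsection{Observers on a tree}

Let $\calt$ be a tree on the agents, with all arcs directed towards a root that must estimate the state. The in-neighbors of an agent are its {\em children}. We write $\calt_i$ for the subtree formed by $i$ and all agents upstream of it.

\begin{definition}\em
\label{def1}
In an observer on $\calt$, every agent other than the root sends one packet to its parent. The packet is a deterministic function of the agent's sensor matrices, its samples and the packets of its children. The root computes $\hat\theta$ from the same kind of data. These rules are defined for all real data and may depend on the tree, the agent, $A$, $\kappa$ and $\delta$. The observer has {\em packet size} $M\ge1$ if it belongs to one of the following classes.
\begin{itemize}
\item {\em Digital:} each packet consists of $M$ bits.
\item {\em Continuous:} the packet of agent $i$ lies in $\rea^M$ and depends continuously on the sensor matrices and samples of $\calt_i$.
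\item {\em Linear:} agent $i$ is also told, at no cost, all sensor matrices of $\calt_i$. Its packet lies in $\rea^M$ and is linear in its samples and received packets, with coefficients that depend arbitrarily on those matrices.
\end{itemize}
\end{definition}

Information moves in one direction only, so repeated transmissions over a link can be concatenated. Thus $M$ may be read as the total traffic per link.

\section{The Branching Rank of a Tree}
\label{sec3}

Both bounds are expressed through the following variant of the Horton--Strahler order.

\begin{definition}\em
Fix an integer $b\ge2$. Every agent has $b$-rank at least $0$. For $l\ge1$, agent $i$ has $b$-rank at least $l$ if $\calt_i\setminus\{i\}$ contains $b$ agents of $b$-rank at least $l-1$ whose subtrees are pairwise disjoint. The {\em $b$-rank} of $i$ is the largest such $l$. The $b$-rank of $\calt$ is that of its root.
\end{definition}

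The rank does not decrease from child to parent, and a tree of $b$-rank $r$ has at least $b^r$ leaves. A path has rank zero, whatever its length.

For $b=2^h$, the complete binary tree of depth $S$ has $b$-rank $\lfloor S/h\rfloor$. The count of leaves gives one inequality. For the other, take at each step the $2^h$ agents that lie $h$ arcs upstream.

\section{Design of the Distributed FCT Observers}
\label{sec4}

\subsection{The update rule}

A {\em token} is a pair
\begin{equation}
\label{token}
\Omega=\sum_{\psi\in\calp}w_\psi\psi\psi^\top,\qquad Y=\sum_{\psi\in\calp}w_\psi\psi y_\psi,\qquad w_\psi\ge0.
\end{equation}
Its {\em weight} is $\sum_\psi w_\psi$. Only the $n(n+3)/2$ distinct entries of $(\Omega,Y)$ are stored. A single sample is the token $(\psi\psi^\top,\psi y_\psi)$, of weight one.

Given $\rho>0$, a token $(\Omega,Y)$ {\em absorbs} a token $(\Omega',Y')$ through the update
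\begin{equation}
\label{absorb}
\ell=\max\big\{1,\tr[(\Omega+\rho I)^{-1}\Omega']\big\},\qquad w=1-\frac1\ell,\qquad (\Omega,Y)\leftarrow(\Omega,Y)+w\,(\Omega',Y').
\end{equation}
This update is continuous, and $w$ does not depend on the measurements.

\begin{lemma}\em
\label{lem1}
Suppose that the token $(0,0)$ absorbs finitely many tokens, each with $\tr\Omega'\le\tau$, where $\tau\ge\rho$. Then the final matrix $\Omega$ satisfies $\Omega'\preceq\Omega+\rho I$ for each of them, and the sum $\omega$ of the coefficients $w$ is at most $2n\ln(2\tau/\rho)$.
\end{lemma}

\begin{proof}
Before an update we have $\Omega'\preceq\ell(\Omega+\rho I)$. Hence
$$
\Omega'=w\Omega'+\Omega'/\ell\preceq(\Omega+w\Omega')+\rho I .
$$
Later updates only increase $\Omega$, which proves the first claim.

Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$, an update multiplies $\det(\Omega+\rho I)$ by at least $\ell$. Moreover, $\ln\ell\ge1-1/\ell=w$. The final matrix has $\tr\Omega\le\omega\tau$, so
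$$
\omega\le\ln\det\Big(I+\frac{\Omega}{\rho}\Big)\le n\ln\Big(1+\frac{\omega\tau}{n\rho}\Big)\le n\ln\frac{2\tau}{\rho}+n\ln\Big(1+\frac{\omega}{2n}\Big)\le n\ln\frac{2\tau}{\rho}+\frac\omega2 .
$$
This proves the second claim.
\end{proof}

\begin{lemma}\em
\label{lem2}
Let $\sigma\ge1$. Suppose that a token of weight at most $\omega$ satisfies $\psi\psi^\top\preceq\Omega+\frac12I$ for all $\psi\in\calp$. Then $\Omega\succeq\frac12I$, and $\hat\theta=\Omega^{-1}Y$ satisfies
$$
\sigma|\hat\theta-\theta|\le\|\hat\theta-\theta\|_\calp\le\sqrt{2\omega}\,\max_\psi|v_\psi| .
$$
\end{lemma}

\begin{proof}
For every $e$ we have $\|e\|_\calp^2\le e^\top\Omega e+\frac12|e|^2$ and $|e|\le\|e\|_\calp$. Therefore $|e|^2\le\|e\|_\calp^2\le2e^\top\Omega e$. For $e=\hat\theta-\theta$, equations \eqref{lre} and \eqref{token} and the Cauchy--Schwarz inequality give
$$
e^\top\Omega e=\sum_\psi w_\psi(\psi^\top e)v_\psi\le(e^\top\Omega e)^{1/2}\sqrt\omega\,\max_\psi|v_\psi| .
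$$
Combining the two estimates completes the proof.
\end{proof}

In the absence of noise, Lemma \ref{lem2} gives $\hat x(t)=x(t)$ from the instant at which the token is complete. This is the FCT property.

\subsection{FCT observer on a Hamiltonian walk}

\begin{proposition}\em
\label{pro1}
Let one token, initially $(0,0)$, travel along a Hamiltonian walk. On its first visit to an agent it absorbs that agent's samples one at a time, with $\rho=\frac12$. Under Assumption \ref{ass1}, the estimate $\hat\theta=\Omega^{-1}Y$ of the last agent has the FCT property and
$$
\gamma\le\sqrt{8n\ln2\kappa}.
$$
\end{proposition}

\begin{proof}
Lemma \ref{lem1} with $\tau=\kappa^2$ shows that Lemma \ref{lem2} applies with $\omega=4n\ln2\kappa$.
\end{proof}

\subsection{FCT observer on a tree}

On a tree, tokens must absorb other tokens, and the bounds on their weights multiply. We limit the number of such rounds by carrying several tokens side by side.

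Fix $b\ge2$, let $r$ be the $b$-rank of $\calt$, and set $H=r+2$ and $\rho=1/(2H)$. Every token has a {\em level}, and samples have level zero. An agent of rank $l$, other than the root, proceeds as follows.
\begin{enumerate}[(i)]
\item It keeps the tokens received from its children of rank $l$. If it has no such child, it creates a token $(0,0)$ of level $l+1$.
\item The first of these tokens absorbs the agent's samples and all tokens received from children of lower rank.
\item It sends the tokens it has kept or created, all of level $l+1$, to its parent.
\end{enumerate}
The root creates a token $(0,0)$ of level $H$, which absorbs the root's samples and all tokens received. It then sets $\hat\theta=\Omega^{-1}Y$.

\begin{proposition}\em
\label{pro2}
This observer is both continuous and linear, with packet size at most $bn^2$. Under Assumption \ref{ass1} it has the FCT property and
$$
\gamma\le\sqrt2\,W^{(r+2)/2},\qquad W:=4nH\ln(4nH\kappa).
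$$
\end{proposition}

\begin{proof}
An agent $i$ of rank $l$ sends one token for each agent of $\calt_i$ that has rank $l$ and no child of rank $l$. By monotonicity of the rank, these agents have pairwise disjoint subtrees. If there were $b$ of them, $i$ would have rank at least $l+1$. So fewer than $b$ tokens are sent, each with at most $n^2$ entries. The order of the updates is fixed by the tree, so continuity and linearity follow from \eqref{absorb}.

We claim that a token of level $l\le H$ has weight at most $W^l$, and that $\psi\psi^\top\preceq\Omega+l\rho I$ for every sample that it has absorbed, directly or through other tokens. This is clear for $l=0$. A token of level $l\ge1$ absorbs only tokens of lower level. By induction, their traces are at most $\tau=\kappa^2W^{H-1}$. Both $4H\kappa^2$ and $W$ are at most $(4nH\kappa)^2$, so
$$
2n\ln(2\tau/\rho)=2n\ln\big(4H\kappa^2W^{H-1}\big)\le W .
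$$
Lemma \ref{lem1} now gives both parts of the claim for level $l$.

Every sample reaches the token of the root, and $H\rho=\frac12$. Hence Lemma \ref{lem2} applies with $\omega=W^H$.
\end{proof}

\section{A Lower Bound for All Observers}
\label{sec5}

Proposition \ref{pro2} loses a factor of about $\sqrt n$ for each unit of rank. Our main result shows that this loss cannot be avoided, even if FCT is not required.

\begin{theorem}\em
\label{the1}
Let $D$ and $b$ be integers with $1\le D\le n-1$ and $b\ge8nDM$, and set $k=\lfloor(n-1)/D\rfloor$. Suppose that $\calt$ has $b$-rank at least $D+1$ and that $\kappa\ge(4n^4)^{4D^2}$. Then every digital, continuous or linear observer on $\calt$ of packet size $M$ has gain
\begin{equation}
\label{low}
\gamma\ge\frac14\Big(\frac{k}{16\ln b}\Big)^{D/2}.
\end{equation}
This holds for every $A$. For $A=0$ it holds with time-invariant sensors.
\end{theorem}

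Taking $D=r-1$ and comparing with Proposition \ref{pro2} gives {\bf R2}.

The idea of the proof is the following. Suppose that each of $b$ branches has a direction in which its packet does not reveal whether its sensors are strong or weak. Using $k$ new coordinates, we tilt these $b$ directions so that they become nearly orthogonal. The agent that joins the branches must lose track of most of them. In the direction of a lost branch only the small cross-talk of the others remains, so the ratio between strong and weak grows by a factor of about $\sqrt{k/\ln b}$. A branch that could see its tilt would know which direction to protect. We therefore mask the tilt with a much larger random shear, common to all branches.

We treat digital and continuous observers here, and linear ones in the Appendix.

\subsection{Hidden directions}

Set
$$
\Lambda=4n^4,\qquad \mu=2\sqrt{(\ln b)/k},\qquad d_l=1+lk\le n\quad(0\le l\le D).
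$$
Fix $a_1,\dots,a_b\in\{-1,1\}^k$ such that
\begin{equation}
\label{code}
|a_j^\top a_{j'}|\le\mu k\quad\text{for all } j\ne j'.
\end{equation}
Such vectors exist. For independent random signs, Hoeffding's inequality shows that a given pair violates \eqref{code} with probability at most $2e^{-\mu^2k/2}=2b^{-2}$, and there are fewer than $b^2/2$ pairs.

Define random integer vectors $\xi_l\in\rea^{d_l}$ by $\xi_0=1$ and
\begin{equation}
\label{xi}
\xi_l=\col(-G^\top a_J,\;a_J),\qquad 1\le l\le D.
\end{equation}
Here $J$ is uniform on $\{1,\dots,b\}$, and $G$ is an independent $k\times d_{l-1}$ matrix with independent entries, uniform on the integers of $[-\Lambda^l,\Lambda^l]$. All distributions in this section have finite support. Since $k(d_{l-1}+1)\le n^2$,
\begin{equation}
\label{xisize}
|\xi_l|_1\le n^2\Lambda^l .
\end{equation}
We also use an elementary fact. Shifting the uniform distribution on the integer points of a cube $[-L,L]^d$ by an integer vector $c$ changes it by at most $|c|_1/(2L)$ in total variation.

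In the construction every agent $u$ other than the root has a single regressor $\psi_u$, possibly zero, and a constant output. That is, the first row of $C_u(t)$ is $\psi_u^\top\Phi(t)^{-1}$, and its other rows and outputs vanish.

A {\em configuration of level $l$} on $\calt_i$ is a family $p=(p_u)_{u\in\calt_i}$ of vectors in $\rea^{d_l}$ with $|p_u|_\infty\le\Lambda^{2l^2}$. Its strength in the direction $\xi$ is
$$
p[\xi]:=\max_u|p_u^\top\xi| .
$$
A {\em context} is a pair $(E,z)\in\rea^{n\times d_l}\times\rea^n$. In this context, the configuration $p$ gives agent $u$ the regressor $Ep_u$ and the output $(Ep_u)^\top z$. These data determine the packet of $i$.

\begin{definition}\em
\label{def3}
A vector $\xi\in\rea^{d_l}$ is {\em hidden} at $(i,E,z)$ if there are two configurations $p,q$ of level $l$ on $\calt_i$ for which, in the context $(E,z)$, agent $i$ sends the same packet, and
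$$
p[\xi]\ge k^l,\qquad q[\xi]\le(2\mu k)^l .
$$
\end{definition}

\begin{lemma}\em
\label{lem3}
Let $0\le l\le D$, and let $i$ be an agent, other than the root, of $b$-rank at least $l$. For every fixed context $(E,z)$, the vector $\xi_l$ is hidden at $(i,E,z)$ with probability at least $1-l/(4D)$.
\end{lemma}

\begin{proof}
For $l=0$ take $p=q$, equal to one at $i$ and to zero elsewhere. Let $l\ge1$ and assume the lemma for $l-1$. Choose agents $i_1,\dots,i_b$ in $\calt_i\setminus\{i\}$, of rank at least $l-1$, with disjoint subtrees. Draw $G$ and $J$ as in \eqref{xi}, together with copies $\eta_1,\dots,\eta_b$ of $\xi_{l-1}$, all independent. Define
$$
G_j=G+a_j\eta_j^\top,\qquad S_j=\begin{bmatrix}I\\ G_j\end{bmatrix}\in\rea^{d_l\times d_{l-1}},\qquad \zeta_j=\col(-G^\top a_j,\;a_j).
$$
Then $\xi_l=\zeta_J$, and for all $j,j'$
\begin{equation}
\label{key}
S_{j'}^\top\zeta_j=(G_{j'}-G)^\top a_j=(a_{j'}^\top a_j)\,\eta_{j'} .
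\end{equation}
By \eqref{xisize}, every row of $S_j$ has $1$-norm at most $d_{l-1}\Lambda^l+n^2\Lambda^{l-1}\le\Lambda^{l+1}$. Since $2(l-1)^2+l+1\le2l^2$, the matrix $S_j$ maps configurations of level $l-1$ to configurations of level $l$.

{\em Step 1: most branches are good.} Call $j$ {\em good} if $\eta_j$ is hidden at $(i_j,ES_j,z)$. For fixed $j$, this event is determined by the pair $(G_j,\eta_j)$. Given $\eta_j$, the matrix $G_j$ is an integer shift of $G$. Hence the laws of $(G_j,\eta_j)$ and $(G,\eta_j)$ differ in total variation by at most
$$
\frac{k\,n^2\Lambda^{l-1}}{2\Lambda^l}\le\frac1{8n}\le\frac1{8D}.
$$
The components of $(G,\eta_j)$ are independent, so the induction hypothesis applies to this pair conditionally on $G$. It follows that
\begin{equation}
\label{good}
\Pr(j\text{ is good})\ge1-\frac{l-1}{4D}-\frac1{8D}.
\end{equation}

{\em Step 2: all but $M$ good branches are lost.} Fix $G,\eta_1,\dots,\eta_b$. For each good $j$, fix configurations $p^j,q^j$ on $\calt_{i_j}$ as in Definition \ref{def3}. Given amplitudes $s_j\in[0,1]$ for the good indices, let $Q(s)$ be the configuration on $\calt_i$ that equals $s_jS_jq^j$ on $\calt_{i_j}$ for every good $j$ and vanishes elsewhere. Let $F(s)$ be the resulting packet of $i$ in the context $(E,z)$. Call a good index $j$ {\em lost} if there are $s,s'$ with
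\begin{equation}
\label{lost}
F(s)=F(s'),\qquad s_j=1,\qquad s'_j=0 .
\end{equation}

Any $M+1$ good indices include a lost one. To see this, set all other amplitudes to zero. For a digital observer, two of the $2^{M+1}$ vectors in $\{0,1\}^{M+1}$ give the same packet, and they differ in some coordinate.

For a continuous observer, consider the map $c\mapsto F(c_+)$ on the boundary of $[-1,1]^{M+1}$, where $c_+$ is the componentwise positive part. The Borsuk--Ulam theorem states that a continuous map from the $M$-sphere to $\rea^M$ takes equal values at some pair of antipodal points \cite{MAT}. Hence $F(c_+)=F((-c)_+)$ for some $c$ on that boundary. Any coordinate with $|c_j|=1$ satisfies \eqref{lost}.

In both cases at most $M$ good indices are not lost. Since $J$ is uniform and independent of the other variables, and $M/b\le1/(8D)$, inequality \eqref{good} gives
$$
\Pr(J\text{ is lost})\ge1-\frac{l}{4D}.
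$$

{\em Step 3: if $j$ is lost, then $\zeta_j$ is hidden at $(i,E,z)$.} Take $s,s'$ as in \eqref{lost} and let $q=Q(s')$. Obtain $p$ from $Q(s)$ by replacing $S_jq^j$ with $S_jp^j$ on $\calt_{i_j}$. This replacement does not change the packet of $i_j$, and hence does not change that of $i$. So $p$ and $q$ both produce the packet $F(s)$. By \eqref{key},
$$
p[\zeta_j]\ge k\,p^j[\eta_j]\ge k^l .
$$
The configuration $q$ vanishes on $\calt_{i_j}$. On every other good branch, \eqref{key} and \eqref{code} bound its strength by $\mu k\,q^{j'}[\eta_{j'}]$. Thus $q[\zeta_j]\le(2\mu k)^l$.

Since $\xi_l=\zeta_J$, Steps 2 and 3 complete the induction.
\end{proof}

\subsection{Proof of Theorem \ref{the1}}

The rank assumption provides two agents $i',i''$, different from the root, with disjoint subtrees and rank at least $D$. Identify $\rea^{d_D}$ with the first $d_D$ coordinates of $\rea^n$. Set
$$
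\alpha=2n^2\Lambda^D,\qquad \beta=\frac{\delta}{\alpha(2\mu k)^D},
$$
and let $E$ be multiplication by $\alpha$.

{\em Choice of two states.} Draw $\xi=\xi_D$ and, independently, a vector $Z$ uniform on the integer points of $[-\Lambda^{D+1},\Lambda^{D+1}]^{d_D}$. Put
$$
\theta'=\beta Z,\qquad \theta''=\beta(Z+\xi).
$$
By Lemma \ref{lem3}, $\xi$ is hidden at $(i',E,\theta')$ with probability at least $\frac34$. By \eqref{xisize}, the laws of $(Z+\xi,\xi)$ and $(Z,\xi)$ differ by at most $\frac18$. So $\xi$ is hidden at $(i'',E,\theta'')$ with probability at least $\frac58$. Fix an outcome for which both events occur, and let $(p',q')$ and $(p'',q'')$ be the corresponding configurations. Since $2\mu k\ge1$, both states have norm at most $2\sqrt n\Lambda^{D+1}\delta/\alpha\le\kappa\delta$.

{\em Two scenarios.} The regressors given by these configurations have norm at most $\bar\psi:=\alpha\sqrt n\Lambda^{2D^2}$. Give the root $n-1$ regressors that form an orthogonal basis of $\xi^\perp$, each of norm
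$$
2\sqrt n\,\bar\psi=4n^3\Lambda^{2D^2+D}\le\Lambda^{4D^2}\le\kappa .
$$
The root measures without noise. Its outputs are the same for $\theta'$ and $\theta''$, because $\theta''-\theta'=\beta\xi$. All other agents outside $\calt_{i'}\cup\calt_{i''}$ have zero sensors and zero outputs. In both scenarios below, $\calt_{i'}$ is in the context $(E,\theta')$ and $\calt_{i''}$ is in the context $(E,\theta'')$.
\begin{enumerate}[(a)]
\item The true state is $\theta'$, and the subtrees carry $p'$ and $q''$. Only $\calt_{i''}$ is noisy, with amplitude $\alpha\beta\,q''[\xi]\le\delta$.
\item The true state is $\theta''$, and the subtrees carry $q'$ and $p''$. Only $\calt_{i'}$ is noisy, with amplitude $\alpha\beta\,q'[\xi]\le\delta$.
\end{enumerate}
Each of $i'$ and $i''$ sends the same packet in the two scenarios. The root therefore computes the same $\hat\theta$, and in one of the scenarios its error is at least $\beta|\xi|/2$.

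{\em Observability.} Let $g=\alpha k^D/|\xi|$, which is at least $2$ by \eqref{xisize}. Each scenario contains a regressor $\psi$, coming from $p'$ or $p''$, with $|\psi^\top\xi|\ge g|\xi|$. In particular, $g\le\bar\psi$. Let $e$ be a unit vector and $e_\perp$ its component in $\xi^\perp$.

If $|e_\perp|\le g/(4\bar\psi)$, the component of $e$ along $\xi$ has length at least $\frac34$, so $|\psi^\top e|\ge\frac34g-\frac14g=\frac g2$. Otherwise, some regressor of the root has an inner product with $e$ of modulus at least $2\bar\psi|e_\perp|\ge\frac g2$. Thus $\sigma\ge g/2\ge1$, and Assumption \ref{ass1} holds in both scenarios. Consequently,
$$
\gamma\ge\frac g2\cdot\frac{\beta|\xi|}{2\delta}=\frac14(2\mu)^{-D},
$$
which is \eqref{low}. \hfill$\Box$

\subsection{Consequences for binary trees}

\begin{corollary}\em
\label{cor1}
Let $\calt$ be the complete binary tree of depth $n$, and let $\kappa=(4n^4)^{4n^2}$. Every observer of packet size $M$, in any class of Definition \ref{def1}, satisfies
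$$
\log_2(8\gamma)\cdot\log_2(16n^2M)\ge\frac n{46}.
$$
For $n^3\le M\le2^n$, the observer of Proposition \ref{pro2} makes this product $O(n\log n)$. On a path, the same class of sensors admits $M\le n^2$ and $\gamma=O(n^{3/2}\sqrt{\log n})$.
\end{corollary}

\begin{proof}
Take $b=2^h$ with $8n^2M\le b<16n^2M$. Let $k_0=\lceil64\ln b\rceil$, so that $2h\le k_0\le46h$, and let $D=\lfloor(n-1)/k_0\rfloor$. If $D\ge1$, then $(D+1)h\le Dk_0\le n$, so the $b$-rank is at least $D+1$. Since $k\ge k_0$, Theorem \ref{the1} gives $\gamma\ge2^{D-2}$. This also holds if $D=0$, because $\gamma\ge1$. Hence $\log_2(8\gamma)\ge D+1\ge n/k_0\ge n/(46h)$, which proves the inequality.

For the second claim, apply Proposition \ref{pro2} with $b$ the largest power of two not exceeding $M/n^2$. Then $r+2=O(n/\log M)$ and $W$ is polynomial in $n$. The last claim is Proposition \ref{pro1}.
\end{proof}

The separation does not require exponentially many agents. On much smaller trees the best gain is a power of $N$.

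\begin{corollary}\em
\label{cor2}
Fix an integer $a\ge3$. Let $\calt$ be a complete binary tree with $N$ agents, and let $M=n^a$ and $\kappa=N^{\ln N}$. Suppose that $n\to\infty$, $\ln N/\ln n\to\infty$ and $\ln N=n^{o(1)}$. Then the infimum $\gamma^\star$ of the gain over all observers of packet size $M$ satisfies
$$
N^{\frac1{2a+2}-o(1)}\le\gamma^\star\le N^{\frac1{2a-4}+o(1)} .
$$
On a path with $N$ agents it is at most $n^{1/2+o(1)}$.
\end{corollary}

\begin{proof}
Let $S=(1+o(1))\log_2N$ be the depth. For the lower bound, let $b=2^h$ be the least power of two that is at least $8n^{a+1}S$, and let $D=\lfloor S/h\rfloor-1$. Then
$$
D=(1+o(1))\frac{\ln N}{(a+1)\ln n},\qquad \frac{k}{16\ln b}=n^{1-o(1)} .
$$
For large $n$ we also have $4D^2\ln(4n^4)\le(\ln N)^2$, so Theorem \ref{the1} applies.

For the upper bound, apply Proposition \ref{pro2} with $b$ the largest power of two not exceeding $n^{a-2}$. Then $r+2=(1+o(1))\ln N/((a-2)\ln n)$ and $W=n^{1+o(1)}$. The last claim is Proposition \ref{pro1}.
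\end{proof}

\section{Discussion and Extensions}
\label{sec6}

\subsection{Discussion}

\begin{enumerate}[{\bf D1.}]
\item A walk is not needed for FCT alone. On any tree, adding the tokens with unit weights gives the centralized least-squares estimate with $M\le n^2$. The obstruction in Theorem \ref{the1} concerns noise that is bounded in amplitude, which is the setting of input-to-state stability. A walk avoids it because a single token meets the sensors in sequence. Trees of small rank are almost as good.

\item Local knowledge and one-way links are essential to the lower bound. If every agent knew all the sensors, the weights of Proposition \ref{pro1} could be computed in advance, and $Y$ could be summed along any tree with $M=n$. If the links of the tree were bidirectional, the graph would contain a Hamiltonian walk.

\item Theorem \ref{the1} also bounds the convergence time. A link that carries $c$ bits per unit of time has delivered at most $ct$ bits by time $t$. In the setting of Corollary \ref{cor1}, a polynomial rate and a polynomial gain therefore require a time $2^{\Omega(n/\log n)}$.

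\item Set-membership schemes that exchange ellipsoids, zonotopes or polytopes are covered whenever each set is described by $M$ bits or by $M$ parameters that depend continuously on the data. Within these classes, no choice of set representation removes the loss caused by repeated fusion.

\item The lower bound is a high-dimensional statement. It is informative only when $n>16D\ln b$, and we have not optimized its constants. It does not cover links that transmit continuous-time signals of unlimited bandwidth. The upper bounds account for measurement noise but not for process noise.
\end{enumerate}

\subsection{Extensions}

\begin{enumerate}[{\bf E1.}]
\item If the walk is closed, a second lap delivers $\hat\theta$ to every agent. This gives omniscience with the gain of Proposition \ref{pro1}.

\item A token describes the constant $\theta$, so finite transmission delays postpone convergence without changing the gain. If the walk bypasses some failed agents, Proposition \ref{pro1} still holds, provided that the remaining sensors satisfy Assumption \ref{ass1}.
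\end{enumerate}

\section{Two Examples}
\label{sec7}

The following calculations show that, even on a walk, a small gain is not automatic. In both of them $A=0$ and each output is sampled once.

Consider first $n+1$ agents whose noise-free outputs are
$$
x_1,\quad x_2-2x_1,\quad\dots,\quad x_n-2x_{n-1},\quad x_n .
$$
Working backwards from the last output gives $|e|_\infty\le\|e\|_\calp$, so $\sigma\ge n^{-1/2}$. In this ordering the canonical form assigns one coordinate to each of the first $n$ agents and none to the last. A cascade based on it solves the first $n$ equations by substitution. If every noise equals $\delta$, its error in $x_n$ is $(2^n-1)\delta$, so its relative gain is at least $(2^n-1)/\sqrt n$. After the outputs are multiplied by $\sqrt n$, Proposition \ref{pro1} applies with $\kappa=\sqrt{5n}$. For $n=30$ the cascade has gain above $10^8$, while the bound of Proposition \ref{pro1} is below $28$.

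Consider next a scalar regression in which one regressor equals $1$ and the other $N-1$ equal $(N-1)^{-1/2}$. Here $\sigma=\kappa=1$. If every noise equals $\delta$, unweighted least squares has error $\frac12(1+\sqrt{N-1})\delta$. The proof of Proposition \ref{pro1}, which does not use $n\ge3$, bounds the error under the rule \eqref{absorb} by $\sqrt{8\ln2}\,\delta<2.4\,\delta$ for every $N$.

\appendix

We prove Theorem \ref{the1} for linear observers, with the notation of Section \ref{sec5}. Once $E$ and a configuration $p$ are fixed, the packet of agent $i$ is a linear function of the outputs in $\calt_i$. We now call $\xi\in\rea^{d_l}$ {\em hidden} at $(i,E)$ if there are a configuration $p$ of level $l$ and numbers $v=(v_u)_{u\in\calt_i}$ such that
$$
p[\xi]\ge k^l,\qquad |v|_\infty\le(2\mu k)^l,
$$
and, for the regressors $Ep_u$, the outputs $(p_u^\top\xi)_u$ and $(v_u)_u$ produce the same packet.

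Lemma \ref{lem3} remains true with this definition. For $l=0$ use the same $p$ as before and $v=p$. Step 1 is unchanged, and Steps 2 and 3 are replaced as follows.

For each good $j$ fix $p^j$ and $v^j$ as above. Let $p$ equal $S_jp^j$ on $\calt_{i_j}$ for every good $j$, and zero elsewhere. This fixes all coefficients in $\calt_i$. Those in $\calt_{i_j}$ depend only on the sensors of that subtree, so they are the ones for which $p^j$ and $v^j$ were chosen. Let $f_j\in\rea^M$ be the packet of $i$ when $\calt_{i_j}$ has outputs $v^j$ and all other outputs vanish.

Among the vectors $f_j$, choose a basis of their span with maximal volume. By Cramer's rule, every $f_j$ is a combination of this basis with coefficients of modulus at most one. Remove the basis and repeat with the remaining vectors, $n$ times in total. At most $nM\le b/(8D)$ indices are removed. Call the other good indices {\em lost}. As before, $J$ is lost with probability at least $1-l/(4D)$.

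If $j$ is lost, $f_j$ has $n$ representations with disjoint supports. Their average is
$$
f_j=\sum_{j'\ne j}\lambda_{j'}f_{j'},\qquad|\lambda_{j'}|\le\frac1n\le\mu ,
$$
where, here and below, sums run over good indices. By \eqref{key}, the outputs $(p_u^\top\zeta_j)_u$ produce the packet
$$
\sum_{j'}(a_{j'}^\top a_j)f_{j'}=\sum_{j'\ne j}\big(a_{j'}^\top a_j+k\lambda_{j'}\big)f_{j'} .
$$
The same packet is produced by the outputs $v$ that equal $(a_{j'}^\top a_j+k\lambda_{j'})v^{j'}$ on $\calt_{i_{j'}}$ for good $j'\ne j$ and vanish elsewhere. By \eqref{code}, $|v|_\infty\le(2\mu k)^l$, and by \eqref{key}, $p[\zeta_j]\ge k^l$. Hence $\zeta_j$ is hidden, which completes the induction.

Finally, choose a value $\xi$ of $\xi_D$ that is hidden at $(i',E)$, with corresponding $p$ and $v$. Place $p$ on $\calt_{i'}$, give the root the same regressors as in Section \ref{sec5}, and give all other agents zero sensors and outputs. The state $\beta\xi$ without noise and the state $0$ with noise $\alpha\beta v$ deliver identical data to the root. This noise has amplitude at most $\delta$, and $\sigma\ge g/2$ as before. In one of the two cases the error is at least $\beta|\xi|/2$, which gives \eqref{low}. \hfill$\Box$

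\begin{thebibliography}{99}

\bibitem{ONB} R. Ortega, E. Nu\~no and A. Bobtsov, ``Distributed observers for LTI systems with finite convergence time: A parameter estimation-based approach,'' arXiv preprint, May 2020.

\bibitem{GPEBO} R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, ``Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors,'' arXiv:2003.10952, 2020.

\bibitem{MS} A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' {\it IEEE Trans. Automatic Control}, vol. 63, 2018.

\bibitem{MRBS} A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' arXiv:2001.07006, 2020.

\bibitem{GE} P. Ge, P. Li, B. Chen and F. Teng, ``Fixed-time convergent distributed observer design of linear systems: A kernel-based approach,'' {\it IEEE Trans. Automatic Control}, vol. 68, 2023.

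\bibitem{LPWZ} M. Li, A. Polyakov, S. Wang and G. Zheng, ``Homogeneous distributed observers for quasilinear systems,'' arXiv:2407.05763, 2024.

\bibitem{REGO} F. Rego, ``Distributed observers for LTV systems: A distributed constructibility Gramian based approach,'' {\it Automatica}, 2023.

\bibitem{FOR} R. Forsling, F. Gustafsson, Z. Sjanic and G. Hendeby, ``Decentralized state estimation in a dimension-reduced linear regression,'' arXiv:2210.06947, 2022.

\bibitem{FH} E. Fogel and Y. F. Huang, ``On the value of information in system identification---bounded noise case,'' {\it Automatica}, vol. 18, 1982.

\bibitem{WY} D. P. Woodruff and T. Yasuda, ``High-dimensional geometric streaming in polynomial space,'' {\it Proc. IEEE Symp. Foundations of Computer Science}, 2022.

\bibitem{MMO} Y. Makarychev, N. S. Manoj and M. Ovsiankin, ``Streaming algorithms for ellipsoidal approximation of convex polytopes,'' {\it Proc. Conf. Learning Theory}, 2022.

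\bibitem{BS} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' {\it J. Algorithms}, vol. 1, 1980.

\bibitem{AS} P. K. Agarwal and R. Sharathkumar, ``Streaming algorithms for extent problems in high dimensions,'' {\it Proc. ACM-SIAM Symp. Discrete Algorithms}, 2010.

\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli, ``Optimal nonlinear approximation,'' {\it Manuscripta Mathematica}, vol. 63, 1989.

\bibitem{MERGE} P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei and K. Yi, ``Mergeable summaries,'' {\it Proc. ACM Symp. Principles of Database Systems}, 2012.

\bibitem{EKMWZ} H. Esfandiari, P. Kacham, V. Mirrokni, D. P. Woodruff and P. Zhong, ``Optimal communication for classic functions in the coordinator model and beyond,'' arXiv:2403.20307, 2024.

\bibitem{FMSSS} J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina, ``On distributing symmetric streaming computations,'' {\it ACM Trans. Algorithms}, vol. 6, 2010.

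\bibitem{MAT} J. Matou\v{s}ek, {\it Using the Borsuk--Ulam Theorem}. Springer, 2003.

\end{thebibliography}

\end{document}
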